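\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}} \medskip}
\newcommand{\proof}{\noindent {\bf Proof}.\ }
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cnf}{\mathit{cnf}}
\newcommand{\OPT}{\mathit{OPT}}
\def\CC{\mathbb{C}}
\def\imp{\to}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Simple Approximation for the Clause Minimization \\ of Implication Systems and Definite Horn CNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An implication system, or definite Horn CNF, consists of rules $B\imp H$, each standing for the clauses $B\imp h$ with $h\in H$. Clause minimization is the NP-hard problem of finding an equivalent system with as few clauses as possible. Boros, \v{C}epek and Makino (2026) proved that for every fixed $\delta>0$ it has a polynomial time $(\frac14+\delta)n$-factor approximation, where $n$ is the number of variables. Their proof decomposes the canonical GD-basis and combines two constructions.

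We give a short, self-contained proof that needs neither the GD-basis nor a decomposition. The algorithm shortens one rule at a time, and its analysis rests on a single observation about the last step of forward chaining. The same proof gives the factor $\max\{1,\varepsilon n\}$ for every fixed $\varepsilon>0$, and a brief additional argument gives $O(n/\log n)$.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ Boolean variables. A \emph{rule} is an expression $B\imp H$, where $B$ and $H\neq\emptyset$ are disjoint subsets of $V$. It requires that all of its \emph{heads} $h\in H$ be true whenever all variables of its \emph{body} $B$ are true. Thus it is the conjunction of the $|H|$ definite Horn \emph{clauses} $B\imp h$, $h\in H$. An \emph{implication system} $\Phi$ is a set of rules with distinct bodies, and $\cnf(\Phi)$ denotes its total number of clauses. We write $\Phi\equiv\Psi$, and call the two systems \emph{equivalent}, when they have the same satisfying assignments. For example, the systems
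\[
\{x\imp\{y,z,w\},~ y\imp\{x,z,w\},~ z\imp w\}
\quad\text{and}\quad
\{x\imp y,~ y\imp\{x,z\},~ z\imp w\}
\]
are equivalent, and have seven and four clauses, respectively. Given a system $\Sigma$, the \emph{clause minimization} problem asks for a system attaining
\[
\OPT(\Sigma)~=~\min_{\Pi\equiv\Sigma}\cnf(\Pi).
\]

Short representations of implication systems have been studied for relational databases~\cite{Maier80}, directed hypergraphs~\cite{ADS86}, closure systems~\cite{GD86} and Horn functions~\cite{HK93}; see the survey~\cite{Wild17}. The number of rules can be minimized in polynomial time~\cite{Maier80,ADS86,Shock86}, and one system with the fewest rules is the canonical \emph{GD-basis} of Guigues and Duquenne~\cite{GD86}. Minimizing the number of clauses is NP-hard~\cite{ADS86,HK93}, and it is also hard to approximate~\cite{BDMT10,BG14}. Hammer and Kogan~\cite{HK93} obtained the approximation factor $n-1$. A logarithmic factor is known for key Horn functions, in which every body implies all the variables~\cite{BBCKM22}.

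Recently, Boros, \v{C}epek and Makino~\cite[Theorem 5.4]{BCM26} improved the general factor to $(\frac14+\delta)n$ for every fixed $\delta>0$. They use the theorem of~\cite{AN14,BB17} that some optimal system has the same bodies as the GD-basis. They then group these bodies by their closures, and show that the groups can be optimized independently. Large groups are handled by an averaging argument, which is the source of the constant $\frac14$, and small groups by exhaustive search.

In this paper we prove their theorem directly, with any positive constant in place of $\frac14$. We give each rule all the heads that its body implies, delete redundant rules, and then cut rules down to at most $c$ heads, one by one, as long as equivalence permits. Section~\ref{sec-prelim} describes this elementary step. Section~\ref{sec-key} contains the one lemma on which the analysis rests. It shows that at most $\OPT$ rules survive the deletions, and that at most $\OPT/(c+1)$ of them keep more than $c$ heads. The resulting factor $c+n/(c+1)$ proves the theorem in Section~\ref{sec-approx}. Section~\ref{sec-log}, which is not needed for that proof, derives the factor $O(n/\log n)$ from the same lemma.

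Several ingredients come from earlier work. The first two steps of our procedure are Shock's algorithm for minimizing the number of rules~\cite{Shock86}; see also~\cite[Theorem 1(d)]{Wild17}. The idea of reading a failed bounded search as a lower bound on the optimum is taken from the second procedure of~\cite{BCM26}, where a whole group of rules is searched at once. The closest relative of our lemma that we know is the lower bound of B\'erczi et al.\ for key Horn functions~\cite[Lemma 3 of the arXiv version]{BBCKM22}, which also uses forward chaining to charge local costs to disjoint parts of an optimal system. Our contribution is a way of charging that works for single rules of an arbitrary implication system. None of these earlier results is assumed below.

\section{Preliminaries}\label{sec-prelim}

In this section we recall forward chaining and define the step by which a rule is shortened.

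A set $X\subseteq V$ is \emph{closed} for a system $\Psi$ if $B\subseteq X$ implies $H\subseteq X$ for every rule $B\imp H$ of $\Psi$. The closed sets are the sets of true variables of the satisfying assignments, so two systems are equivalent exactly when they have the same closed sets.

A run of \emph{forward chaining} in $\Psi$ starts with a set $S\subseteq V$. While the current set is not closed, the run picks one rule $B\imp H$ such that the current set contains $B$ but not all of $H$, and \emph{fires} it by adding $H$. A run never leaves a closed set that contains $S$. Hence every run ends at the smallest closed set containing $S$, the \emph{closure} $\CC_\Psi(S)$. This clearly takes polynomial time, and for a system of $m$ rules it can be done in $O(mn)$ time~\cite{BB79}.

Let $r=(B\imp H)$ be a rule of $\Psi$, and write $\Psi-r$ for the system of the other rules. We call a set $A\subseteq H$ \emph{sufficient} for $r$ in $\Psi$ if
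\[
H~\subseteq~\CC_{\Psi-r}(B\cup A).
\]
This can be tested by one closure computation. To \emph{shorten $r$ to $A$} means to replace $r$ by $B\imp A$, or to delete $r$ if $A=\emptyset$. In the first system of our example, $\{y\}$ is sufficient for the rule $x\imp\{y,z,w\}$.

\begin{lemma}\label{lem-shorten}
Shortening a rule to a sufficient set yields an equivalent system.
\end{lemma}
\proof
Since $A\subseteq H$, every closed set of $\Psi$ is closed for the new system. Conversely, let $X$ be closed for the new system, and hence for $\Psi-r$. If $B\subseteq X$, then $B\cup A\subseteq X$, and so $H\subseteq\CC_{\Psi-r}(B\cup A)\subseteq X$. Thus $X$ is closed for $\Psi$.
\qed

\section{Substitutions for saturated rules}\label{sec-key}

A rule $B\imp H$ of $\Psi$ is \emph{saturated} if $B\cup H$ is closed for $\Psi$. The next lemma shows that the heads of an optimal system can be shared out among the saturated rules so that each receives a sufficient set. We use these sets only in the analysis and never compute them.

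\begin{lemma}\label{lem-key}
Let $R$ be the set of saturated rules of an implication system $\Psi$. Then one can choose for each $r\in R$ a set $A_r$, sufficient for $r$ in $\Psi$, so that
\[
\sum_{r\in R}|A_r|~\le~\OPT(\Psi).
\]
In particular, for every integer $k\geq 0$, at most $\OPT(\Psi)/(k+1)$ saturated rules have no sufficient set of size at most $k$.
\end{lemma}
\proof
Let $\Pi\equiv\Psi$ have $\OPT(\Psi)$ clauses. For each clause $D\imp v$ of $\Pi$, fix a run of forward chaining in $\Psi$ starting from $D$. This run reaches $v\notin D$, because its final set is closed for $\Pi$. \emph{Assign the clause to the last rule fired in its run.} For $r=(B\imp H)\in R$, let $A_r$ consist of those $v\in H$ that are heads of clauses assigned to $r$. Each clause is assigned to only one rule, so the inequality holds.

Suppose that $A_r$ is not sufficient for $r$. Then the set
\[
X~=~\CC_{\Psi-r}(B\cup A_r)
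\]
contains $B$ but not all of $H$. It is therefore not closed for $\Psi$, and hence not for $\Pi$. So $\Pi$ has a clause $D\imp v$ with $D\subseteq X$ and $v\notin X$.

The run of this clause starts inside $X$ and reaches $v$. Since $X$ is closed for $\Psi-r$, the run can leave $X$ only by firing $r$. Moreover, $B\cup H$ is closed for $\Psi$, so it contains $X$, and the whole run stays inside it. Consequently, just after $r$ is fired, the current set is exactly the closed set $B\cup H$, and the run stops. Thus $D\imp v$ is assigned to $r$, and $v\in (B\cup H)\setminus X\subseteq H$. This gives $v\in A_r\subseteq X$, a contradiction.

The last claim follows because each rule counted there has $|A_r|\geq k+1$.
\qed

\section{Approximating the minimum number of clauses}\label{sec-approx}

From now on $\Sigma$ is the input system, $m$ is its number of rules, and $\OPT=\OPT(\Sigma)$. Sufficiency always refers to the current system $\Psi$.

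\subsection*{The procedure}

\begin{center}
\fbox{\parbox{5.3in}{\small
\centerline{{\sc Saturate and Shorten}}
\vskip 1ex
\begin{tabular}{@{}lp{4.4in}@{}}
{\bf Input}: & An implication system $\Sigma$ and an integer $c\geq 1$.\\[.1cm]
{\bf Step 1}: & Set $\Psi=\{B\imp \CC_\Sigma(B)\setminus B \mid (B\imp H)\in\Sigma\}$.\\[.1cm]
{\bf Step 2}: & While the empty set is sufficient for some rule, delete that rule.\\[.1cm]
{\bf Step 3}: & While some rule with more than $c$ heads has a sufficient set $A$ with $|A|\le c$, shorten that rule to $A$.\\[.1cm]
{\bf Step 4}: & Output $\Psi$.
\end{tabular}}}
\end{center}

\begin{lemma}\label{lem-bound}
For fixed $c$, {\sc Saturate and Shorten} runs in $O(m^3n^{c+1})$ time and outputs a system $\Psi\equiv\Sigma$ with
\[
\cnf(\Psi)~\le~\left(c+\frac{n}{c+1}\right)\OPT.
\]
\end{lemma}
\proof
Step 1 adds only heads that are implied by their bodies. Hence it yields a system equivalent to $\Sigma$, and all its rules are saturated. By Lemma~\ref{lem-shorten} the closed sets never change afterwards. So $\Psi\equiv\Sigma$ throughout, and a rule remains saturated as long as it is not itself shortened.

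Apply Lemma~\ref{lem-key} with $k=0$ at the end of Step 2. It shows that at most $\OPT$ rules remain. The output rules with at most $c$ heads therefore contribute at most $c\cdot\OPT$ clauses.

An output rule with more than $c$ heads has never been shortened, so it is saturated. Since Step 3 has ended, it has no sufficient set of size at most $c$. By Lemma~\ref{lem-key}, applied to the output with $k=c$, there are at most $\OPT/(c+1)$ such rules. Each has at most $n$ heads, and the bound follows.

Steps 2 and 3 change each rule at most once. Finding the next change, or finding that there is none, takes $O(mn^c)$ closure computations, each of cost $O(mn)$.
\qed

\subsection*{The approximation theorem}

\begin{theorem}\label{thm-main}
For every fixed $\varepsilon>0$ there is a polynomial time algorithm which, given an implication system $\Sigma$ on $n$ variables, finds a system $\Psi\equiv\Sigma$ with
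\[
\cnf(\Psi)~\le~\max\{1,\varepsilon n\}\cdot\OPT.
\]
\end{theorem}
\proof
Let $c=\lceil 2/\varepsilon\rceil$. If $n\geq 2c/\varepsilon$, then $c+n/(c+1)\le\varepsilon n$, and Lemma~\ref{lem-bound} applies. Otherwise $n$, and with it the number of implication systems on $V$, is bounded by a constant, and we find an optimal system by trying them all.
\qed

The case $\varepsilon=\frac14+\delta$ is the theorem of Boros, \v{C}epek and Makino. Here the maximum with $1$ matters only for $n\le 3$, where $(\frac14+\delta)n$ can be smaller than $1$; such inputs are solved exactly in~\cite{BCM26} as well. Note also that $4+n/5\le n/4$ for $n\geq 80$. Thus the single choice $c=4$ serves for all $\delta$, whereas the exponent of the running time in~\cite{BCM26} grows with $1/\delta$.

\section{A sublinear approximation factor}\label{sec-log}

A sufficient set for $B\imp H$ stays sufficient when it is enlarged within $H$. We can therefore search for larger sufficient sets by trying unions of blocks of variables. Grouping items before an exhaustive search is a standard device; see, e.g.,~\cite{CKW09} for its use in set cover.

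\begin{theorem}\label{thm-log}
There is a polynomial time algorithm which, given an implication system $\Sigma$ on $n\geq 2$ variables, finds a system $\Psi\equiv\Sigma$ with
\[
\cnf(\Psi)~\le~\frac{18\,n}{\log_2 n}\cdot\OPT.
\]
\end{theorem}
\proof
Let $L$ be the largest power of two with $L\le\log_2 n$, and let $K=\{1,2,4,\dots,L\}$. For $k\in K$ put $t_k=k2^{L/k}$. As $(k-1)(L/k-1)\geq 0$, we have $t_k\le 2^{k-1+L/k}\le 2^L\le n$. Partition $V$ into $t_k$ blocks of size at most $\lceil n/t_k\rceil\le 2n/t_k$, and let $\cF_k$ be the family of all unions of $k$ blocks. Every set of at most $k$ variables lies in a member of $\cF_k$, every member has size at most $2n2^{-L/k}$, and
\[
|\cF_k|~\le~\binom{t_k}{k}~\le~\left(\frac{e\,t_k}{k}\right)^k~=~e^k2^L~\le~n^3.
\]

Run Steps 1 and 2 of {\sc Saturate and Shorten}, which leave at most $\OPT$ rules, and regard all of them as unmarked. Then perform the following phase for each $k\in K$ in increasing order: while there are an unmarked rule $B\imp H$ and a set $U\in\cF_k$ such that $H\cap U$ is sufficient for it, mark the rule and shorten it to $H\cap U$. This takes polynomial time, and it preserves equivalence by Lemma~\ref{lem-shorten}.

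At the end of phase $k$, the unmarked rules are saturated and have no sufficient set of size at most $k$. By Lemma~\ref{lem-key} there are at most $\OPT/(k+1)$ of them. Hence each phase $k$ begins with at most $2\,\OPT/k$ unmarked rules, and those that it marks keep at most $2n2^{-L/k}$ heads each. At most $\OPT/L$ rules are never marked, and they have at most $n$ heads each. Substituting $j=L/k$, we obtain
\[
\cnf(\Psi)~\le~\frac{n\,\OPT}{L}+\sum_{k\in K}\frac{4n\,\OPT}{k\,2^{L/k}}
~\le~\frac{n\,\OPT}{L}\Bigl(1+4\sum_{j\geq 1}\frac{j}{2^{j}}\Bigr)
~=~\frac{9n}{L}\,\OPT.
\]
Since $L>\frac12\log_2 n$, the theorem follows.
\qed

\end{document}
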